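# Making Every Equilibrium of a Data Market Nearly Efficient

Claude

*Autonomous unpublished manuscript*

## Abstract

In a fixed-price data market, each purchase harms the buyer's rivals, and the platform observes nothing but purchases. We ask whether a transaction cost can make *every* equilibrium nearly efficient when valuations are unknown and the harm is non-convex. No deterministic cost can do so in general, whatever its size. We prove that a cost drawn once at random and announced in advance can. It is bounded and revenue-neutral, and it uses no reports, history or prior. With $n$ buyers, $k$ sellers and harm spread over $d$ rivals, its worst coarse correlated equilibrium loses $\tilde O(n(4^k/d)^{1/7})$ welfare in expectation. This holds for arbitrary pairwise externalities and for Lipschitz functions of aggregate purchases. The exponential dependence on $k$ is necessary: with $o(2^k/k^2)$ rivals, every bounded random cost can lose $\Omega(n)$. The guarantee extends to buyers who learn their valuations with arbitrary no-regret algorithms.

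## 1 Introduction

A data marketplace has few instruments. Sellers post prices, buyers order bundles of datasets, and the platform may add a fee. It cannot rely on bids, since there are exponentially many bundles and a buyer often learns what one is worth only by using it. Hossain and Chen [1] modeled this setting as a game among competing buyers. They showed that a revenue-neutral fee restores efficiency when the harm a buyer causes depends on her own order alone.

Much less is known in their *joint* model, where harm depends on the orders of both parties. There they obtain one approximate equilibrium whose welfare is within $n/2$ of optimal. They leave open what the best intervention achieves, and what happens when buyers must learn.

The obstacle is an old one. Joint externalities make social cost non-convex, and charging for marginal harm then guarantees only local optimality [3]. A market can settle at a poor local optimum where no purchase reveals that a better one exists. Since the platform does not choose the equilibrium that buyers reach, we study the worst one, and ask:

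- Can a fee that depends only on current orders make every equilibrium nearly efficient, without convexity?
- How large must the market be?
- Does the guarantee survive when buyers learn?

### 1.1 Our contributions

Section 3 sets up the model. In Section 4 we show that every deterministic transaction cost can lose the *convexity gap* of the externality, which may be $n/4$. For joint externalities this is tight within a factor of four, market by market.

Section 5 contains our main result, which removes this barrier by randomizing the cost once. The cost ties small groups of buyers into subgames that we call *probes*. In every equilibrium of a probe, the purchases of some members spell out the entire valuation of another. The remaining buyers pay marginal prices for a convex upper bound on social cost, selected using these purchases. All of this happens within one simultaneous-move game.

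Section 6 shows that exponentially many rivals are needed. When all buyers compete with one another, the market size at which efficiency can be guaranteed thus lies between $2^k$ and $4^k$, up to factors polynomial in $k$. Section 7 treats learning buyers, and answers the online question of [1] for markets above this size.

## 2 Related Works

The closest work studies taxes that depend only on observed actions. Sandholm [4] makes efficient behavior globally stable without knowing preferences, under a concavity condition on aggregate payoffs. In [5] he drops that condition, but the guarantee concerns the long-run distribution of logit dynamics at small noise, and inefficient equilibria remain. Babaioff, Mundel and Nisan [6] show, in a nonatomic model, that no tax schedule protects against bad equilibria when demand is unknown. Theorem 1 is in the spirit of their result, and Theorem 2 shows that random, personalized fees escape this barrier. Paccagnan and Gairing [7] obtain optimal polynomial-time taxes for congestion games with known costs.

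Other approaches give the designer more instruments. Data auctions [2] and compensation mechanisms [8] collect messages. Zhang, Lin, Chen and Sandholm [9] and Scheid et al. [10] adapt payments over time. We use neither.

Several of our ingredients have precedents. The authors of [9] learn an agent's utility by playing a zero-sum game against her until she is indifferent among her actions. Our probes delegate that role to other buyers, whose own valuations are unknown. The analysis draws on the collapse of coarse correlated equilibria in zero-sum polymatrix games [11] and on smoothness arguments [12]. Learning prices from a sample appears in [13], linearizing dense problems by sampling in [14], and coordinating a population through a short message in [15]. Our lower bound combines equilibrium sampling [16] with the view of prices as certificates [17].

## 3 Model

**Market Structure:** There are $n\ge3$ buyers and $k\ge1$ sellers. Let $\Gamma$ be the set of all $m=2^k$ bundles. Buyers simultaneously place orders $S=(\gamma_1,\dots,\gamma_n)$. We identify $\gamma_i$ with a unit vector $x_i\in\mathbb R^m$, and $S$ with $x=(x_1,\dots,x_n)$. The convex hull of these vectors is $\mathbb X$, the set of mixed profiles.

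**Buyer's Utility:** Buyer $i$ has an expected net gain $g_i:\Gamma\to[-1,1]$, with $g_i(\emptyset)=0$, which includes the sellers' prices. She suffers an expected externality $e_i(S)\in[0,1]$ and pays a transaction cost $\mathcal T_i(S)$, which may be negative.

**Definition 1 (Utility and Welfare).** Let $C(S)=\sum_i e_i(S)$. Then
$$u_i(S)=g_i(\gamma_i)-e_i(S)-\mathcal T_i(S),\qquad sw(S)=\sum_i g_i(\gamma_i)-C(S).$$
A cost is *revenue-neutral* if $\sum_i\mathcal T_i(S)=0$ for all $S$, in which case $sw=\sum_iu_i$. It is *bounded by $B$* if $|\mathcal T_i(S)|\le B$ for all $i$ and $S$.

**Externality:** In the *joint model* of [1], $e_i(S)=\sum_{j\ne i}e_{ij}(\gamma_i,\gamma_j)$. Our main result covers a larger class.

**Definition 2 (Diffuse Externality).** Let $1\le d\le n$. The externality is *$d$-diffuse with $q$ features* if
$$e_i(S)=\phi_i\big(\gamma_i,(Ax)_i\big),\qquad (Ax)_i=\sum_j A_{ij}x_j,$$
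where:

- $A_{ij}$ is a $q\times m$ matrix with entries in $[0,\rho_{ij}]$;
- the weights satisfy $\rho_{ij}=\rho_{ji}\le 1/d$, $\rho_{ii}=0$ and $\sum_j\rho_{ij}\le1$;
- each $\phi_i(a,\cdot):\mathbb R^q\to[0,1]$ is $1$-Lipschitz for $\|\cdot\|_\infty$.

Every joint externality with $0\le e_{ij}\le\rho_{ij}$ qualifies, with $q=m$. Take $A_{ij}=e_{ij}$, and let $\phi_i(a,\cdot)$ return coordinate $a$, clipped to $[0,1]$. The definition also covers any harm that is $1$-Lipschitz, in total variation, in the distribution of the other buyers' orders. For this, take $d=n-1$ and one feature per subset of $\Gamma$.

**Game and Solution Concept:** The platform knows the externality but not the gains. A *random* transaction cost is drawn once, independently of the gains, and announced before play.

**Definition 3 (Equilibrium and Welfare Regret).** A distribution $\mu$ over profiles is a *$\delta$-coarse correlated equilibrium* ($\delta$-CCE) if $\mathbb E_\mu[u_i(a,S_{-i})-u_i(S)]\le\delta$ for all $i$ and $a$. A CCE is a $0$-CCE. The *welfare regret* of $\mu$ is $\max_S sw(S)-\mathbb E_\mu[sw]$.

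Every pure or mixed Nash equilibrium is a CCE. Throughout, $O(\cdot)$ hides absolute constants and logarithms are natural.

## 4 Data Markets Game with Deterministic Costs

For $p\in\mathbb X$, let $C(p)$ be the expected total externality when buyers mix independently according to $p$. The *convexity gap* is
$$\mathrm{gap}(C)=\max_\nu\big\{C(\mathbb E_\nu x)-\mathbb E_\nu C(x)\big\},$$
where $\nu$ ranges over distributions on profiles. It measures the harm that coordination could save without changing any buyer's marginal behavior.

**Theorem 1.**

*(a) Suppose changing one order changes $C$ by at most $1$. For every deterministic transaction cost, of any size, some gains admit a Nash equilibrium with welfare regret at least $\mathrm{gap}(C)$.*

*(b) In the joint model there is a deterministic revenue-neutral cost such that, for all gains, every optimal profile is a pure equilibrium and every CCE has welfare regret at most $4\,\mathrm{gap}(C)$.*

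*Proof.* *Lower bound:* Let $\nu$ attain the gap and put $p=\mathbb E_\nu x$. Add a player who chooses $g_i(a)\in\{\pm1\}$ for all $i$ and $a\neq\emptyset$, and receives $\langle g,p-x\rangle$. Take a mixed equilibrium of this finite game. Let $g$ be the added player's mean choice and $\bar x$ the buyers' mixed profile.

Utilities are affine in $g$, so $\bar x$ is a Nash equilibrium for gains $g$. Since the added player best responds,
$$\langle g,p-\bar x\rangle=\sum_i\sum_{a\ne\emptyset}|p_i(a)-\bar x_i(a)|\ \ge\ \tfrac12\sum_i\|p_i-\bar x_i\|_1\ \ge\ C(p)-C(\bar x).$$
The last step follows by changing one buyer's strategy at a time. Hence
$$\max_S sw(S)\ \ge\ \mathbb E_\nu[sw]=\langle g,p\rangle-C(p)+\mathrm{gap}(C)\ \ge\ \langle g,\bar x\rangle-C(\bar x)+\mathrm{gap}(C).$$

*Upper bound:* Charge each buyer for the harm she causes, and pass the proceeds to third parties, as in balanced Groves schemes [18]:
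$$\mathcal T_i=\sum_{j\ne i}e_{ji}-\frac1{n-2}\sum_{j,l\ne i,\ j\ne l}e_{jl}.$$
This is revenue-neutral. A unilateral deviation changes the deviator's utility and welfare equally, so optimal profiles are equilibria.

Write $C(x)=\frac12\langle x,Wx\rangle$, with $W$ symmetric and zero on its diagonal blocks. For an optimal profile $y$ and any profile $x$,
$$sw(y)-sw(x)=\langle g-Wx,\,y-x\rangle+4\Big[C\big(\tfrac{x+y}2\big)-\tfrac{C(x)+C(y)}2\Big].$$
The first term sums the buyers' gains from deviating to $y_i$, so its expectation in a CCE is nonpositive. The bracket is at most $\mathrm{gap}(C)$. ∎

For an example, consider the *mismatch market*
$$e_{ij}(a,b)=\frac{\mathbf 1[a\ne b]}{2(n-1)}.$$
It is $(n-1)$-diffuse and meets the hypothesis of (a). Mixing two unanimous profiles equally shows that its gap is at least $n/4$. So deterministic costs fail even with one seller and arbitrarily many rivals.

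## 5 Data Markets Game with Random Costs

**Theorem 2.** *There is an absolute constant $K$ with the following property. Let $0<\varepsilon\le1/10$, and let the externality be $d$-diffuse with $q$ features, where*
$$d\ \ge\ K\,4^k\varepsilon^{-7}\log^3(nq).$$
*Then there is a random revenue-neutral transaction cost, bounded by $6$, such that for all gains the following holds with probability at least $1-\varepsilon$. For every $\delta\ge0$, every $\delta$-CCE has welfare regret*
$$O\big(n(\varepsilon+\delta N^5)\big),\qquad\text{where } N=O\big(\tfrac nd\,4^k\varepsilon^{-6}\log^3(nq)\big).$$

Welfare regret never exceeds $3n$. Optimizing $\varepsilon$ therefore bounds the expected regret of the worst CCE by $O\big(n(4^k\log^3(nq)/d)^{1/7}\big)$.

We first fix parameters. Put $\Lambda=\log(nq)$ and, for a large absolute constant $K_1$,
$$s=\Big\lceil\frac{n\Lambda}{d\varepsilon^2}\Big\rceil,\quad r=\Big\lceil\frac{s\Lambda}{\varepsilon^2}\Big\rceil,\quad L=\Big\lceil\frac{K_1m\log n}{\varepsilon^2}\Big\rceil,\quad N=r\big(1+2(m-1)L\big),\quad \eta=\frac\varepsilon N .$$
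If $K$ is large enough, then $N\le\varepsilon n$, $m\le n$ and $n\ge4/\varepsilon$.

Choose a uniformly random set $I$ of $r$ buyers, called *subjects*. Assign to each subject her own $2(m-1)L$ *helpers* from the other buyers. A subject and her helpers form a probe. The remaining $n-N$ buyers are *ordinary*.

We use a standard smoothing of the maximum norm on $\mathbb R^\ell$:
$$f_\lambda(w)=\frac1\lambda\log\sum_{a=1}^\ell\big(e^{\lambda w_a}+e^{-\lambda w_a}\big).$$
It is convex, and
$$\|w\|_\infty\le f_\lambda(w)\le\|w\|_\infty+\tfrac{\log 2\ell}\lambda,\qquad \|\nabla f_\lambda\|_1\le1,\qquad\|\nabla f_\lambda(w)-\nabla f_\lambda(w')\|_1\le\lambda\|w-w'\|_\infty. \tag{1}$$

### 5.1 Reading a valuation from purchases

Fix one probe. Give its subject the index $0$, and in this subsection write $g$ for her gain. For each nonempty set $J$ of sellers, consider the parity $\chi(a)=(-1)^{|a\cap J|}$. Sums over $\chi$ range over these $m-1$ vectors in $\mathbb R^m$. By orthogonality,
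$$g=\bar g+\sum_\chi g_\chi\chi,$$
where $\bar g$ is the mean of $g$ and $|g_\chi|\le1$.

Each parity is assigned $L$ helpers called *regulators* and $L$ called *reporters*. Regulators move the subject's prices until she is indifferent among all bundles. Reporters record the mixed strategy she then plays.

**Definition 4 (Probe Prices).** Let $\chi_h$ be the parity of helper $h$. Her weight $c_h$ is $c=16/L$ if she is a regulator, and $c\eta/L$ if she is a reporter. The platform draws, independently:

- for each $h$, a fair coin deciding whether her *state* $z_h\in\{0,1\}$ is $\mathbf 1[\gamma_h\ne\emptyset]$ or $\mathbf 1[\gamma_h=\emptyset]$;
- for each $h$, a uniform $\xi_h\in[-2,2]$;
- for each $\chi$, a uniform $\beta_\chi\in[0,c]$.

Define the price vector
$$P=P(z)=\sum_\chi(\beta_\chi-8)\chi+\sum_hc_hz_h\chi_h,$$
and let $\bar P$ be $P$ with each coordinate clipped to $[-5,5]$. With $f=f_{\log 2m}$, let
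$$\psi(P)=2\min\{1,(f(P)-4)^+\}\,\nabla f(P),\qquad\psi_h=\psi(P-c_hz_h\chi_h).$$
The prices of the subject and the helpers are
$$t_0=\bar P(\gamma_0),\qquad t_h=z_h\big(\xi_h-\chi_h(\gamma_0)+\langle\chi_h,\psi_h\rangle\big).$$
The *reading* of the probe is $\hat g(a)=Y(a)-Y(\emptyset)$, where
$$Y=Y(z)=c\sum_{h\text{ reporter}}(z_h-\tfrac12)\chi_h .$$

These prices lie in $[-5,5]$, and $\psi_h$ does not depend on the order of $h$. The term $\psi$ compensates for clipping. The reporters' small positive weight is important: it prevents them from correlating with the subject's random order in a CCE.

The final transaction cost will give each probe member $i$ utility exactly $g_i(\gamma_i)-t_i$. We analyze the probe under these utilities.

Let the *threshold* $\tau_h$ be $\xi_h$ minus the difference between $h$'s best gains in states $1$ and $0$. Her advantage from state $1$ is then
$$\chi_h(\gamma_0)-\tau_h-\langle\chi_h,\psi_h\rangle.$$
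Thresholds are almost surely distinct.

We now define a reference point $z^*$, which is used only in the analysis. Put $\nu_\chi=(g_\chi+8-\beta_\chi)/c$, which lies in $[7L/16-1,\,9L/16]$. Let $\theta_\chi$ be the $\lceil\nu_\chi\rceil$-th smallest threshold among the regulators of $\chi$, and call its owner *marginal*. For every other helper of $\chi$, set $z_h^*=\mathbf 1[\tau_h<\theta_\chi]$. For the marginal regulator, set
$$z^*_h=\nu_\chi-\lceil\nu_\chi\rceil+1-\frac\eta L\sum_{l\text{ reporter of }\chi}z_l^*.$$
The coefficient of $\chi$ in $P(z^*)$ is then $\beta_\chi-8+c\nu_\chi=g_\chi$. Thus
$$P^*:=P(z^*)=g-\bar g,\qquad\|P^*\|_\infty\le2. \tag{2}$$

The next lemma collects the concentration facts we need. Its proof is in Appendix A.

**Lemma 1.** *With probability at least $1-n^{-2}-(m-1)L\eta$, all of the following hold.*

*(a) $\|4\sum_\chi\theta_\chi\chi-P^*\|_\infty\le\varepsilon$.*

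*(b) $\|Y(z^*)-4\sum_\chi\theta_\chi\chi\|_\infty\le\varepsilon$.*

*(c) For each $\chi$, at most $L/(128m)$ of its regulators have $|\tau_h-\theta_\chi|\le 1/(256m)$.*

*(d) Every marginal regulator has $z_h^*\in[0,1]$, and every reporter has $|\tau_h-\theta_{\chi_h}|\ge\eta$.*

Call the probe *clean* if these hold. In a clean probe, the reading at $z^*$ is within $4\varepsilon$ of $g$ in every coordinate.

Accuracy alone is not enough for our purpose. A reading that fluctuates slightly could make the platform alternate between two distant targets, and their mixture may be poor. We therefore show that the reading is constant in equilibrium.

**Lemma 2.** *In any $\delta$-CCE of a clean probe, the probability that some reporter has $z_h\ne z_h^*$ is at most $2\delta mL^2/\eta^2$.*

*Proof.* Define $p=\frac1m\big(\mathbf 1+\sum_\chi\theta_\chi\chi\big)$. By Lemma 1(a) and (2), $p$ is a probability vector. Orthogonality gives $\langle\chi,p\rangle=\theta_\chi$.

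Consider the following deviations. The subject plays $p$. Helper $h$ enters state $1$ with probability $z_h^*$, and uses her best order in each state. Let $\Delta_0$ and $\Delta_h$ be their gains from deviating at a given profile. By (2), $g-P^*$ is constant, so
$$\Delta_0=\langle x_0-p,\ \bar P-P^*\rangle.$$
For the helpers,
$$\Delta_h\ \ge\ (z_h^*-z_h)\big(\langle\chi_h,x_0-p\rangle+(\theta_{\chi_h}-\tau_h)-\langle\chi_h,\psi_h\rangle\big).$$
By construction $(z_h^*-z_h)(\theta_{\chi_h}-\tau_h)\ge0$. Also $\sum_hc_h(z_h^*-z_h)\chi_h=P^*-P$. Summing with weights $c_h$ gives
$$\Delta_0+\sum_hc_h\Delta_h\ \ge\ \langle x_0-p,\bar P-P\rangle+\langle\psi(P),P-P^*\rangle+Q-Z, \tag{3}$$
where
$$Q=\sum_hc_h|z_h^*-z_h|\,|\theta_{\chi_h}-\tau_h|,\qquad Z=\sum_hc_h|z_h^*-z_h|\,\|\psi_h-\psi(P)\|_1 .$$

*The first two terms on the right of (3) have nonnegative sum.* By convexity, (1) and (2),
$$\langle\nabla f(P),P-P^*\rangle\ge f(P)-f(P^*)\ge f(P)-3.$$
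Since $\psi(P)=0$ unless $f(P)>4$, the second term is always nonnegative. If $\|P\|_\infty\le5$, the first term vanishes. Otherwise the first is at least $-2(\|P\|_\infty-5)$, and the second is at least $2(\|P\|_\infty-3)$.

*We have $Z\le Q/2$.* Let $D=\sum_hc_h|z_h^*-z_h|$, so that $\|P-P^*\|_\infty\le D$. If $D\le1/2$, then $P$ and every $P-c_hz_h\chi_h$ have maximum norm at most $3$. The map $\psi$ vanishes at all these points, so $Z=0$.

Suppose $D>1/2$. The regulators in Lemma 1(c) have total weight at most $1/8$. The reporters have total weight at most $mc\eta\le1/8$. Hence
$$Q\ \ge\ \frac{D-1/4}{256m}\ \ge\ \frac D{512m}.$$
By (1), $\psi$ is $2(1+\log2m)$-Lipschitz from $\|\cdot\|_\infty$ to $\|\cdot\|_1$. For large $K_1$ this gives
$$Z\le2(1+\log 2m)\,cD\le \frac{D}{1024m}\le \frac Q2.$$

The left side of (3) is therefore at least $Q/2$ at every profile. Its expectation in a $\delta$-CCE is at most $\delta(1+\sum_hc_h)\le16m\delta$. Whenever some reporter has $z_h\ne z^*_h$, Lemma 1(d) gives $Q\ge c\eta^2/L=16\eta^2/L^2$. Markov's inequality completes the proof. ∎

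### 5.2 Choosing a target

For a pure profile $y$, define a convex function on $\mathbb X$ by
$$M_y(x)=\sum_i\big\langle x_i,\phi_i(\cdot,(Ay)_i)\big\rangle+\sum_i\|(A(x-y))_i\|_\infty .$$
The Lipschitz condition gives $M_y(x)\ge C(x)$ at every pure profile $x$, with equality at $x=y$. Let
$$V(y)=\max_{x\in\mathbb X}\{\langle g,x\rangle-M_y(x)\}.$$
Then $V(y)\ge sw(y)$.

The advantage of $V$ is that it can be estimated from a sample of buyers. Let $\mathbb B$ be the set of $v=(v_1,\dots,v_n)$ with $v_i\in\mathbb R^q$ and $\|v_i\|_1\le1$. The second sum in $M_y$ equals $\max_{v\in\mathbb B}\langle v,A(x-y)\rangle$. The minimax theorem therefore gives
$$V(y)=\min_{v\in\mathbb B}\Big\{\langle v,Ay\rangle+\sum_i\sigma_i(y,v)\Big\}, \tag{4}$$
where buyer $i$'s surplus is
$$\sigma_i(y,v)=\max_{a\in\Gamma}\big\{g_i(a)-\phi_i(a,(Ay)_i)-(A^\top v)_i(a)\big\}.$$

**Lemma 3.** *With probability at least $1-1/n$ over $I$, for all pure $y$ and all $v\in\mathbb B$,*
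$$\Big|\frac1r\sum_{i\in I}\sigma_i(y,v)-\frac1n\sum_{i=1}^n\sigma_i(y,v)\Big|=O(\varepsilon).$$

The proof is in Appendix A. Define $\hat V$ by replacing $\sum_i\sigma_i$ in (4) with $\frac nr\sum_{i\in I}\hat\sigma_i$, where $\hat\sigma_i$ uses the reading $\hat g_i$ in place of $g_i$. The *target* $\hat y$ is a pure profile maximizing $\hat V$, with ties broken by a fixed rule. Given the draw, it depends only on the reporters' states.

### 5.3 The transaction cost

Let $\tilde M_y$ be $M_y$ with each maximum norm replaced by $f_{\sqrt d}$. It is convex, and by (1),
$$M_y\le\tilde M_y\le M_y+\varepsilon n.$$
Its gradient gives each buyer a price list
$$\pi_i^y(x)=\phi_i(\cdot,(Ay)_i)+(A^\top v)_i,\qquad\text{where } v_j=\nabla f_{\sqrt d}\big((A(x-y))_j\big).$$
These prices lie in $[-1,2]$.

Changing one order moves each $(Ax)_j$ by at most $1/d$ in maximum norm. By (1), it moves each $v_j$ by at most $1/\sqrt d$ in $\|\cdot\|_1$. For fixed $y$, it therefore moves every entry of every price list by at most $1/\sqrt d$.

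**Definition 5 (Transaction Cost).** Probe members have the prices $t_i$ of Definition 4. An ordinary buyer has price $t_i=\pi_i^{\hat y}(x)(\gamma_i)$. Each buyer pays her price and is refunded her externality, and the ordinary buyers share the balance:
$$\mathcal T_i(S)=t_i-e_i(S)-\frac{\mathbf 1[i\text{ is ordinary}]}{n-N}\sum_j\big(t_j-e_j(S)\big).$$

*Proof of Theorem 2.* The cost is revenue-neutral and does not use the gains. We have $|t_i-e_i|\le6$ for probe members and $|t_i-e_i|\le2$ for ordinary buyers. Since $N\le n/10$, the cost is bounded by $6$. Each probe member has utility $g_i(\gamma_i)-t_i$, so a $\delta$-CCE of the market induces one in every probe.

*The good event.* Assume that every probe is clean and that the conclusion of Lemma 3 holds. This fails with probability at most
$$r n^{-2}+r(m-1)L\eta+1/n\ \le\ 2/n+\varepsilon/2\ \le\ \varepsilon.$$
Let $y$ be the target obtained when all reporters are in their reference states. Those readings are $4\varepsilon$-accurate, so $|\hat V-V|=O(\varepsilon n)$ uniformly. Hence
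$$V(y)\ \ge\ \max_S sw(S)-O(\varepsilon n). \tag{5}$$
Fix any $\delta$-CCE $\mu$. By Lemma 2 and a union bound,
$$\Pr_\mu[\hat y\ne y]\ \le\ 2\delta rmL^2/\eta^2\ \le\ \delta N^5, \tag{6}$$
where we used $rmL\le N$, $2L\le N$ and $\varepsilon^{-2}\le N$.

*Welfare.* Let $x^\circ\in\mathbb X$ attain $V(y)$. For every pure profile $x$, convexity gives
$$sw(x)\ \ge\ \langle g,x\rangle-\tilde M_y(x)\ \ge\ V(y)-\varepsilon n-\sum_i\langle g_i-\pi^y_i(x),\ x_i^\circ-x_i\rangle. \tag{7}$$
Each summand is at most $6$, so probe members contribute at most $6\varepsilon n$.

Suppose an ordinary buyer $i$ changes her order. The target is unchanged, and her own price list moves by at most $1/\sqrt d$. The quantity $t_j-e_j$ moves by at most $2/\sqrt d$ for $j\ne i$, and by at most $4$ for $j=i$. Her share of the balance thus moves by $O(1/\sqrt d)$. Her gain from deviating to $x_i^\circ$ is therefore
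$$\langle g_i-\pi_i^{\hat y}(x),\ x_i^\circ-x_i\rangle\pm O(1/\sqrt d),$$
and its expectation under $\mu$ is at most $\delta$.

Replacing $\hat y$ by $y$ changes this inner product by at most $6$, and only on the event in (6). So her summand in (7) has expectation at most $\delta+O(1/\sqrt d)+6\delta N^5$. Take expectations in (7), and use (5) and $1/\sqrt d\le\varepsilon$. ∎

## 6 Markets with Few Rivals

Theorem 2 needs about $4^k$ rivals. We now show that no bounded cost avoids an exponential requirement. A good equilibrium must rule out every bundle on which the market could profitably coordinate, and a small market cannot carry that much information.

**Theorem 3.** *There is an absolute constant $c_0>0$ with the following property. Let $B\ge1$, and let $n$ be even with $n\le c_02^k/(B^2k^2)$. In the mismatch market, for every random transaction cost bounded by $B$, there are gains such that, with probability at least $1/4$, some Nash equilibrium has welfare regret at least $n/8$.*

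*Proof.* By averaging, it suffices to give one distribution over gains that defeats each fixed cost with probability at least $1/4$.

*The gains.* Split the buyers into two equal camps. Draw uniform signs $\omega(a)\in\{\pm1\}$ for the $m-1$ nonempty bundles. Let $g_i^\omega(a)=\omega(a)/4$ in the first camp and $-\omega(a)/4$ in the second.

Every profile has welfare at most $0$ under $g^\omega$. To see this, let $D$ be the total variation distance between the two camps' distributions of orders. Total gain is at most $nD/4$. At least a fraction $D$ of the $n^2/4$ cross-camp pairs disagree, and each such pair costs $1/(n-1)$.

Now draw a uniform nonempty bundle $b$. Obtain $g^{\omega,b}$ by raising the gain from $b$ to $0$ in the camp that dislikes it. If everyone orders $b$, welfare is $n/8$.

*Equilibria that persist.* Fix the cost. For each $\omega$, fix a Nash equilibrium $p^\omega$ for the gains $g^\omega$. Let $\bar u_i$ be buyer $i$'s equilibrium utility, and let $\ell_i(a)$ be her expected externality plus transaction cost if she orders $a$. Put
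$$\kappa_i(a)=\bar u_i+\ell_i(a).$$
The equilibrium condition says that $g_i^\omega(a)\le\kappa_i(a)$, with equality on her support.

Call $b$ *blocked* if $\kappa_i(b)<0$ for some $i$. Suppose $b$ is not blocked. Then no buyer who dislikes $b$ orders it, and raising her gain to $0$ creates no profitable deviation. So $p^\omega$ remains an equilibrium under $g^{\omega,b}$, with unchanged welfare. Its regret is at least $n/8$.

*Few bundles are blocked.* Each $\ell_i(a)$ is the mean, under $p^\omega$, of a known function bounded by $2B$. By Hoeffding's inequality and a union bound, some list of $O(B^2\log nm)=O(B^2k)$ profiles estimates all these means within $1/20$. Record this list, together with each $\bar u_i$ to precision $1/20$. The record has $O(nB^2k^2)$ bits, and it determines estimates $\tilde\kappa_i(a)$ with error at most $1/10$.

If $\tilde\kappa_i(a)<1/8$, then $g_i^\omega(a)<1/4$, which reveals $\omega(a)$. Every blocked bundle is revealed in this way. Hence, if more than half of the nonempty bundles are blocked, $\omega$ is determined by the record and at most $(m-1)/2$ further bits.

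For small $c_0$, the record has at most $(m-1)/2-1$ bits. So this case occurs for at most half of all $\omega$. Thus $b$ is unblocked with probability at least $1/4$. ∎

## 7 Online Setting with Learned Valuation

Suppose the platform draws the cost once and keeps it for $T$ rounds. Buyers need not know their gains or externalities. In each round, buyer $i$ observes a bounded random payoff with conditional mean $u_i(S^t)$. Define
$$R_d(T)=\max_{i,a}\ \mathbb E\sum_{t=1}^T\big[u_i(a,S^t_{-i})-u_i(S^t)\big],\qquad R_w(T)=\mathbb E\sum_{t=1}^T\big[\max_S sw(S)-sw(S^t)\big].$$

**Corollary 1.** *In the setting of Theorem 2, with probability at least $1-\varepsilon$ over the cost, all buyer algorithms and all horizons satisfy*
$$R_w(T)=O\big(\varepsilon nT+nN^5\max\{R_d(T),0\}\big).$$

*Proof.* The profile played in a uniformly random round is a $\delta$-CCE with $\delta=\max\{R_d(T),0\}/T$. Apply Theorem 2. ∎

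For example, Exp3 [19] guarantees $R_d(T)=O(\sqrt{k2^kT})$ using only a buyer's own payoffs. Consider the joint model with $0\le e_{ij}\le1/(n-1)$, and with $n$ large enough for Theorem 2. Average welfare is then within $O(\varepsilon n)$ of optimal after $\mathrm{poly}(2^k,\log n,1/\varepsilon)$ rounds.

The negative results also carry over, because repeating a Nash equilibrium incurs no individual regret. In the settings of Theorems 1(a) and 3, no-regret play can incur the stated loss in every round.

## 8 Discussion

Non-convexity sets the limit for deterministic transaction costs, but it is no obstacle to random ones once competition is diffuse. Purchases then carry enough information to locate a global optimum. A fixed schedule of bounded fees can both extract that information and act on it.

The guarantee has limitations. The platform must know the externality accurately. If it uses a $d$-diffuse prediction with error at most $b$ per buyer at every profile, then a $\delta$-CCE of the true game is a $(\delta+2b)$-CCE of the predicted one. Theorem 2 then holds with $\delta+2b$ in place of $\delta$ and an additional loss of $2nb$. This is useful only when $b$ is small compared with $N^{-5}$. As in [1], fees are personalized and apply even to buyers who order nothing. We also make no claim that the target can be computed efficiently.

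The main open question is the exact threshold between $2^k$ and $4^k$, which may differ for Nash and coarse correlated equilibria. We have not optimized the exponent $1/7$. It would also be useful to know which restrictions on valuations make polynomially many rivals sufficient.

## Appendix A: Section 5 Proofs

### A.1 Proof of Lemma 1

We have $\tau_h=\xi_h\pm\max_{a\ne\emptyset}g_h(a)$ with a fair sign. So the thresholds are independent and have density at most $1/4$. Whatever the helpers' gains are,
$$\Pr[\tau_h\le t]=(2+t)/4\qquad\text{for }|t|\le1.$$
We show that each of (a), (b) and (c) adds at most $n^{-3}$ to the failure probability when $K_1$ is large.

*(a)* Couple the thresholds with independent uniform variables on $[-2,2]$. Each uniform variable equals its threshold when that lies in $[-1,1]$, and otherwise lies on the same side of this interval. Let $\tilde\theta_\chi$ be the corresponding order statistics. Given $\beta$, they are independent, with
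$$\mathbb E\,\tilde\theta_\chi=\frac{4\lceil\nu_\chi\rceil}{L+1}-2=\frac{g_\chi}4+O(1/L).$$
Apply Hoeffding's inequality to the number of samples below a given point. It shows that each $\tilde\theta_\chi-\mathbb E\tilde\theta_\chi$ is sub-Gaussian with variance proxy $O(1/L)$. A union bound over the $m\le n$ bundles gives, with probability at least $1-n^{-3}$,
$$\Big\|\sum_\chi(4\tilde\theta_\chi-g_\chi)\chi\Big\|_\infty=O\Big(\frac mL+\sqrt{\frac{m\log n}L}\Big)\le\varepsilon.$$
By orthogonality, this implies $|4\tilde\theta_\chi-g_\chi|\le\varepsilon$ for every $\chi$. Hence $|\tilde\theta_\chi|<1$, and so $\theta_\chi=\tilde\theta_\chi$.

*(b)* Condition on $\beta$ and the regulators' thresholds, and assume (a). The reporters' reference states are independent Bernoulli variables with means $(2+\theta_{\chi_h})/4$. So $Y(z^*)$ has mean $4\sum_\chi\theta_\chi\chi$. Each coordinate is a sum of at most $mL$ independent terms, each with range $16/L$. Hoeffding's inequality and a union bound give error $O(\sqrt{m\log n/L})\le\varepsilon$ with probability at least $1-n^{-3}$.

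*(c)* Every interval of length $1/(128m)$ centered in $[-1,1]$ lies in one of $O(m)$ fixed intervals of length $1/(64m)$. For each parity, a fixed interval contains at most $L/(256m)$ regulator thresholds in expectation. By the Chernoff bound, it contains more than $L/(128m)$ with probability at most $e^{-L/(768m)}$. Take a union bound over intervals and parities.

*(d)* The quantity $\nu_\chi-\lceil\nu_\chi\rceil+1$ is uniform on $(0,1]$. If it is at least $\eta$, the marginal regulator has $z_h^*\in[0,1]$. A reporter's threshold is independent of $\theta_\chi$, so it lies within $\eta$ of $\theta_\chi$ with probability at most $\eta/2$. Thus (d) fails with probability at most $(m-1)(\eta+L\eta/2)\le(m-1)L\eta$. ∎

### A.2 Proof of Lemma 3

We use Maurey's sampling argument. Fix $y$ and $v$. Pick a uniform buyer $j$, and then pick coordinate $l$ with probability $|v_j(l)|$. Let $X$ be $n\,\mathrm{sign}(v_j(l))$ times the unit vector at $(j,l)$, or $0$ if no coordinate is picked. Then $\mathbb EX=v$. Let $\tilde v$ be the average of $s$ independent copies of $X$. Construct $\tilde y$ from $y$ in the same way.

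Each coordinate of $A\tilde y$ or $A^\top\tilde v$ is a sum of $s$ independent terms, each bounded by $n/(ds)\le\varepsilon^2/\Lambda$. In block $i$, its variance is at most
$$\frac ns\sum_j\rho_{ij}^2\le\frac{\varepsilon^2}\Lambda.$$
We apply Bernstein's maximal inequality [21, Chapter 2]. It states that the expected largest absolute deviation among $\ell$ such sums, with variances at most $\alpha$ and terms bounded by $\alpha'$, is $O(\sqrt{\alpha\log2\ell}+\alpha'\log2\ell)$. Here $\ell\in\{m,q\}$, so $\log 2\ell=O(\Lambda)$. For every $i$ we obtain
$$\mathbb E\|(A(\tilde y-y))_i\|_\infty+\mathbb E\|(A^\top(\tilde v-v))_i\|_\infty=O(\varepsilon).$$

The formula for $\sigma_i$ makes sense at $(\tilde y,\tilde v)$. Let $\bar\sigma_i$ be its value clipped to $[-3,3]$. Since $|\sigma_i(y,v)|\le3$ and $\phi_i$ is Lipschitz,
$$|\sigma_i(y,v)-\mathbb E\,\bar\sigma_i(\tilde y,\tilde v)|=O(\varepsilon)\qquad\text{for every }i. \tag{8}$$

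Over all choices of $y$ and $v$, the pair $(\tilde y,\tilde v)$ takes at most $\big((2nm+1)(2nq+1)\big)^s\le e^{5s\Lambda}$ values. Fix one of them, and compare the averages of $\bar\sigma_i$ over $I$ and over all buyers. By Hoeffding's inequality for sampling without replacement [20], they differ by more than $12\varepsilon$ with probability at most $2e^{-8r\varepsilon^2}\le2e^{-8s\Lambda}$.

So with probability at least $1-2e^{-3s\Lambda}\ge1-1/n$, the two averages are within $12\varepsilon$ at all these values simultaneously. On that event, take the expectation over $(\tilde y,\tilde v)$ and apply (8). ∎
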